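# Hazard rate estimation up to the last observation: exact risk and the price of adaptation

Claude

*Autonomous unpublished manuscript*

Keywords: SURVIVAL DATA; HAZARD RATE; STAGGERED ENTRY; PINSKER CONSTANT; ADAPTIVE ESTIMATION

## Abstract

This paper determines how well a hazard rate can be estimated from independently right censored data when the squared error is integrated up to the largest observation. The survival function of the censoring times is assumed to vanish linearly at a known end point, as in a trial with staggered entry. The hazard rate is bounded above and away from zero and lies in a Sobolev ball of integer order $m$. We show that the minimax risk is of order $(\log n/n)^{2m/(2m+1)}$ and find its constant. Hence the rate $n^{-2m/(2m+1)}$, obtained by Antoniadis, Grégoire and Nason on shorter intervals, cannot hold uniformly over such a ball. Our main result is that the constant is unattainable when $m$ is unknown, although it is attainable on shorter intervals. Demanding the rate of a higher order $s$ on a smoother class multiplies the risk by a finite factor, which we compute exactly. The factor is one if and only if $s\le s_m$, where $m<s_m<m+1$. For $m=1$ it is expressed through the first zero of the derivative of the Airy function: $s_1\approx1.087$, and the factor for $s=2$ is about $3.77$.

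## 1 Introduction

When a clinical trial closes on a fixed date, only the earliest recruits can be followed for nearly its whole length. The number at risk therefore falls roughly linearly to zero at the longest follow-up time. Hazard rate estimates are nevertheless often wanted over the entire range of the data.

Antoniadis, Grégoire and Nason (1999) bin the observed failures, smooth the counts with wavelets, and divide by an estimate of the probability of being at risk. They obtain a mean integrated squared error (MISE) of order $n^{-2m/(2m+1)}$ on a fixed interval where that probability stays positive. In applications they extend the interval to the largest observation and choose the resolution from the data, and they report difficulties in the tail. We ask what any estimator can achieve when both of these steps are taken.

On a fixed interval the theory is sharp. Following Pinsker (1980) and Efromovich and Pinsker (1984), Efromovich (2016) found the minimax constant for the hazard rate and attained it without knowledge of the smoothness. Efromovich and Chu (2018) also allowed left truncation. The constant involves a variance integral which diverges in our problem. Giné and Guillou (2001) obtained uniform rates for kernel density estimators on growing random intervals. Reynaud-Bouret (2006) and Brunel and Comte (2021) used losses weighted by the proportion at risk, which discount the tail.

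The closest work on an unweighted loss concerns regression with a vanishing design density. Gaïffas (2005) found pointwise rates. Antoniadis, Pensky and Sapatinas (2014) gave global lower bounds and adaptive estimators that match them up to logarithmic factors. As far as we know, neither the exact risk nor the cost of adaptation has been determined for a linear zero.

To describe our results, let $X_1,\dots,X_n$ be the lifetimes and $C_1,\dots,C_n$ the censoring times. The data are $Z_i=\min(X_i,C_i)$ and $\delta_i=\mathbf I_{[X_i\le C_i]}$. Scale time so that the study has known length 1, and fix $b>1$. Our assumptions are:

(i) the $X_i$ are i.i.d. with cdf $F$ and hazard rate $\lambda$, where $1/b\le\lambda\le b$ on $[0,1]$;

(ii) the $C_i$ are i.i.d. with a fixed continuous cdf $G$ on $[0,1]$, and $\{1-G(t)\}/(1-t)$ lies in $[1/b,b]$ and has a limit $g_1$ as $t\uparrow1$;

(iii) the two sequences are independent.

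Put $S(t)=\mathbb P(Z_1>t)$ and $v=\lambda/S$. The noise in the data at time $t$ has intensity $v(t)/n$, and

$$v(t)\sim\frac{\kappa}{1-t}\quad(t\uparrow1),\qquad \kappa=\kappa(\lambda)=\frac{\lambda(1)}{g_1\{1-F(1)\}}. \tag{1}$$

Two logarithms now enter the problem. One comes from the divergence of $\int v$ and affects every estimator. The other affects adaptive estimators, which must ignore a bump at the end of follow-up unless it is significant at a polynomially small level. Under (1) the two effects have the same order, so their constants decide whether adaptation is free. We prove that the optimal adaptive risk is the larger of the two.

Several ingredients are borrowed. The shrinkage weights are Pinsker's, and their use with local eigenfunction expansions follows Nussbaum (1985) and Golubev and Nussbaum (1990). The two-point argument and the successive testing of estimators go back to Lepski (1990); see also Brown and Low (1996). Exact adaptive constants for pointwise or uniform loss were studied by Lepski (1992), Lepski and Spokoiny (1997) and Tsybakov (1998). Tsybakov (2000) found a logarithmic cost under integrated loss in severely ill-posed problems. What is new here is a finite cost under integrated loss, together with a threshold below which it disappears.

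Section 2 states the results and constructs the estimator. Section 3 gives an example, and the proofs are collected in the appendix.

## 2 Estimation up to the last observation

### 2.1 Notation and assumptions

Write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|_\alpha$ for the seminorm of the Sobolev space $H^\alpha[0,1]$. Thus $|\lambda|_m=\|\lambda^{(m)}\|$ for integer $m$, and the Slobodeckij seminorm is used otherwise. Let

$$\mathcal W(\alpha,Q)=\{\lambda:\ 1/b\le\lambda\le b,\ |\lambda|_\alpha^2\le Q\}.$$

Unless stated otherwise, $m\ge1$ is an integer, $\beta=2m/(2m+1)$ and $Q\in[1/b,b]$. For real $\alpha\ge1$ put

$$h_\alpha=\Big(\frac{\log n}{n}\Big)^{1/(2\alpha+1)},\qquad r_\alpha=h_\alpha^{2\alpha},\qquad\text{so that}\quad\frac1{nh_\alpha}=\frac{r_\alpha}{\log n}. \tag{2}$$

With $Z_{(n)}=\max_iZ_i$, define

$$\mathrm{MISE}(\hat\lambda,\lambda)=\mathbb E\int_0^{Z_{(n)}}(\hat\lambda-\lambda)^2dt,\qquad
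\mathcal R_n(\hat\lambda;m,Q)=\sup_{\lambda\in\mathcal W(m,Q)}\frac{\mathrm{MISE}(\hat\lambda,\lambda)}{Q^{1-\beta}\kappa(\lambda)^\beta r_m}.$$

Truncating an estimator to $[0,b]$ does not increase its loss. Also $\mathbb E(1-Z_{(n)})=\int_0^1(1-S)^n=\mathcal O(1/n)$. In proving Theorems 1–3 we may therefore integrate the loss over $[0,1]$.

We often measure time from the end, by $x=1-t$, and use the same symbol for a function of $t$ or of $x$. Both $xv(x)$ and $\kappa$ lie between positive constants depending only on $b$. The convergence in (1) is uniform on each $\mathcal W(\alpha,Q)$, because that class is equicontinuous.

### 2.2 Estimating by a ratio

We first show that smoothing the failure counts and then dividing can lose a power of $n$, even for a constant hazard rate. Let $L_n$ be the empirical cdf of the $Z_i$.

**Proposition 1**
*Let $\lambda\equiv1$ and let $G$ be uniform. Divide $[0,Z_{(n)}]$ into intervals $J_k$ of length at least $n^{-2/3}$, and let $U_k$ be the proportion of subjects observed to fail in $J_k$. Consider*

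$$\hat\lambda(t)=\frac{\sum_ka_k(t)U_k/|J_k|}{1-\hat L(t)},\qquad\sum_ka_k(t)=1,$$

*where $L_n(t-n^{-1/2}\log n)\le\hat L(t)<1$. The intervals, the weights and $\hat L$ may depend on the $Z_i$, but not on the $\delta_i$. Then, for some $c>0$ and all large $n$,*

$$\mathrm{MISE}(\hat\lambda,\lambda)\ge c\,n^{-1/2}(\log n)^{-2}.$$

This covers the estimator of Antoniadis *et al.* (1999), with their bin width $n^{-1/2}$ and any non-random resolution, whenever its boundary correction reproduces constants. It does not cover their further use of cross-validation and positive parts. The remaining lower bounds apply to all estimators, even if $G$ is known.

### 2.3 Estimating with known smoothness

**Theorem 1**
*Under (i)–(iii),*

$$\lim_{n\to\infty}\inf_{\hat\lambda}\mathcal R_n(\hat\lambda;m,Q)=A_m,\qquad A_m=(2m+1)^{1-\beta}\Big\{\frac{m}{\pi(m+1)(2m+1)}\Big\}^{\beta}.$$

This is Pinsker's formula with $\int v$ replaced by $\kappa\log n/(2m+1)$, which is the integral stopped at distance $h_m$ from the end. The censoring law enters only through $g_1$.

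When $G$ is smooth, the subdensities $\lambda S$ with $\lambda\in\mathcal W(m,Q)$ form a bounded set in $H^m$. The logarithm therefore cannot be avoided by placing the Sobolev condition on the subdensity.

### 2.4 Estimating with unknown smoothness

The cost of adaptation involves the number

$$\mu_m=\inf\Big\{\int_0^\infty\{U^{(m)}(y)^2+yU(y)^2\}\,dy:\ U\in H^m[0,\infty),\ \|U\|=1\Big\}. \tag{3}$$

No boundary condition is imposed at 0, and compactly supported functions give the same infimum. Poincaré's inequality on $[0,1]$ shows that $\mu_m>0$. For $m=1$ the minimizer solves $U''=(y-\mu_1)U$ with $U'(0)=0$. Hence $-\mu_1=-1.01879\ldots$ is the first zero of $\mathrm{Ai}'$.

For real $s\ge m$ define

$$\rho(m,s)=\frac1{2m+1}-\frac1{2s+1},\qquad\rho_m^*=\frac{m^2\mu_m^{1/\beta}}{\pi(m+1)(2m+1)^2},$$

$$P(m,s)=\max\Big\{1,\frac{\rho(m,s)}{\rho_m^*}\Big\}^{\beta}.$$

**Theorem 2**
*Assume (i)–(iii) and let $s>m$. Suppose that $\mathrm{MISE}(\hat\lambda_n,\lambda_0)\le n^{-2s/(2s+1)+o(1)}$ for one constant hazard rate $\lambda_0\in(1/b,b)$. Then*

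$$\liminf_{n\to\infty}\mathcal R_n(\hat\lambda_n;m,Q)\ge A_mP(m,s).$$

This bound is exact, simultaneously for all integer orders up to $s$.

**Theorem 3**
*Assume (i)–(iii), and let $s\ge1$ and $\varepsilon>0$. There is an estimator $\hat\lambda_n$, depending only on $s$, $b$ and $\varepsilon$, whose MISE is $\mathcal O(r_s)$ uniformly on $\mathcal W(s,b)$ and for which*

$$\limsup_{n\to\infty}\mathcal R_n(\hat\lambda_n;m,Q)\le A_mP(m,s)+\varepsilon$$

*for every integer $m\le s$ and every $Q\in[1/b,b]$.*

Call an estimator *efficient* on $\mathcal W(m,Q)$ if $\mathcal R_n\to A_m$.

**Corollary 1**
*The equation $\rho(m,s_m)=\rho_m^*$ has a solution $s_m\in(m,m+1)$. Under (i)–(iii), for $s>m$, there is an estimator that is efficient on $\mathcal W(m,Q)$ and has MISE $\mathcal O(r_s)$ uniformly on $\mathcal W(s,b)$ if and only if $s\le s_m$. In particular, no estimator is efficient for two different integer orders.*

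### 2.5 Constructing the estimator

Applying (3) to dilations of $U$ and optimizing gives the sharp inequality

$$\|U\|^2\le B_m\big(\|U^{(m)}\|^2\big)^{1-\beta}\Big(\int yU^2\Big)^\beta,\qquad B_m=\frac{2m+1}{(2m)^\beta\mu_m}. \tag{4}$$

The definition of $\rho_m^*$ is equivalent to

$$B_m(2\rho)^\beta=A_m(\rho/\rho_m^*)^\beta. \tag{5}$$

We need a version of (4) on a finite interval, and a way to measure $\int yU^2$ by finitely many linear functionals.

**Lemma 1**
*Let $\varepsilon\in(0,1)$ and $c_1<\infty$.*

*(a) For all sufficiently large $a$, every $U\in H^m[0,a]$ with $\|U^{(m)}\|^2\le Q'\le c_1$ and $\int yU^2\le V\le c_1$ satisfies $\|U\|^2\le B_m(Q')^{1-\beta}V^\beta+\varepsilon$.*

*(b) For each $a$ there is a finite set $\mathcal T$ of bounded functions $\Psi$ on $[0,a]$, vanishing near 0 and with $\int\Psi^2/y=1$, such that every $U\in H^m[0,a]$ satisfies*

$$\Big(\int yU^2\Big)^{1/2}\le(1+\varepsilon)\max_{\Psi\in\mathcal T}\Big|\int\Psi U\Big|+\varepsilon\|U^{(m)}\|.$$

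Let $N(t)$ count the failures observed by time $t$, and let $Y(t)$ be the number at risk. For a function $\psi$ that vanishes near $x=0$, we estimate $\int\psi\lambda$ by the Nelson–Aalen integral $\hat\theta(\psi)=\int\psi\,dN/Y$. Put

$$\xi(\psi)=\hat\theta(\psi)-\int\psi\lambda,\qquad\sigma^2(\psi)=\frac1n\int\psi^2v,\qquad\hat\sigma^2(\psi)=\int\frac{\psi^2}{Y^2}\,dN.$$

**Lemma 2**
*Fix $\alpha\ge1$, $c_0$ and $J$, and let $h=h_\alpha$. Let $\psi_i$ be non-random functions with $\|\psi_i\|=1$ and $|\psi_i|\le c_0h^{-1/2}$, at most $J$ of which are non-zero at any point. Suppose that each is supported on an interval of length at most $c_0h$ in $\{x\ge h/c_0\}$, and let $\bar\sigma_i^2$ be the supremum of $v/n$ on that interval. Write $\xi_i=\xi(\psi_i)$, and similarly $\sigma_i$ and $\hat\sigma_i$. The following hold uniformly under (i)–(iii).*

*(a) For fixed $z>0$, $\ \mathbb P\{|\xi_i|>(2z\log n)^{1/2}\sigma_i\}\le n^{-z+o(1)}$.*

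*For given non-random numbers $c_i$, each of the next statements has probability $1-\mathcal O(n^{-2})$.*

*(b) $\max_i|\hat\sigma_i/\sigma_i-1|=o(1)$, $\ \max_i|\xi_i|/\sigma_i\le3(\log n)^{1/2}$ and $\sum\xi_i^2=\mathcal O(r_\alpha)$.*

*(c) If all $|c_i|\le1$, then $|\sum c_i(\xi_i^2-\hat\sigma_i^2)|\le18\log n\,(J\sum\bar\sigma_i^4)^{1/2}$.*

*(d) If the $\psi_i$ are orthonormal, then $|\sum c_i\xi_i|\le3(\log n\sum c_i^2)^{1/2}\max\bar\sigma_i$.*

We use two approximation schemes. For the first, divide an interval starting at $x=0$ into at least two cells of length $\eta$. On every cell except the first, project onto polynomials of degree less than $\lceil\alpha\rceil$. On the first cell, continue the polynomial from the second. By the Bramble–Hilbert lemma (Dupont and Scott, 1980), the resulting operator satisfies

$$\|\lambda-\Pi\lambda\|^2\le c_\alpha\eta^{2\alpha}|\lambda|_\alpha^2. \tag{6}$$

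Estimating its coefficients by $\hat\theta$ gives the *piecewise polynomial estimator*. It uses no data from the first cell.

For the second scheme, let $e_j$ be the orthonormal eigenfunctions of the form $\int_0^1(U^{(m)})^2$ on $H^m[0,1]$. They are bounded, and their eigenvalues satisfy $\nu_1=\dots=\nu_m=0<\nu_{m+1}\le\cdots$ and

$$\nu_j\sim(\pi j)^{2m}. \tag{7}$$

Indeed, periodic boundary conditions change the form domain by finitely many dimensions, so (7) follows from the min–max principle. For the same reason it also holds on $H_0^m[0,1]$. For $p>m$ put $w_j(p)=\{1-(\nu_j/\nu_p)^{1/2}\}_+$.

For each integer $m\le s$ we carry out Steps 1–3, with $h=h_m$, $r=r_m$ and $\rho=\rho(m,s)$. The constants $R$, $J$ and $a$ are large, and are chosen in that order in the proof.

**Step 1** Set aside the *end zone* $E=\{0\le x<ah\}$. Divide the remaining *main zone* into $\lceil(1-ah)/(Rh)\rceil$ equal cells $I_k$, of length $d\sim Rh$. Let $e_{kj}$ be the normalized copy of $e_j$ on $I_k$. Compute $\hat\theta_{kj}=\hat\theta(e_{kj})$ and $\hat\sigma_{kj}^2=\hat\sigma^2(e_{kj})$ for $j\le J$.

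**Step 2** Choose $\hat p\in\{m+1,\dots,J\}$ to minimize the Mallows criterion

$$\Gamma(p)=\sum_{k,\,j\le J}\big[\{1-w_j(p)\}^2\hat\theta_{kj}^2+2w_j(p)\hat\sigma_{kj}^2\big].$$

On the main zone let $\tilde\lambda_m=\sum w_j(\hat p)\hat\theta_{kj}e_{kj}$. On $E$ let $\tilde\lambda_m$ be the piecewise polynomial estimator of order $m$, with cell length a small fixed multiple of $h$.

**Step 3** Given a candidate function $\varphi$, let $q$ be its $L^2(E)$ projection onto polynomials of degree less than $m$. Say that $\varphi$ *passes test $m$* if

$$\int_{E^c}\Big(\sum_{k,\,j\le J}\hat\theta_{kj}e_{kj}-\varphi\Big)^2-\sum_{k,\,j\le J}\hat\sigma_{kj}^2\le3\varepsilon r \tag{8}$$

and, for every $\psi=h^{-1/2}\Psi(\cdot/h)$ with $\Psi\in\mathcal T$,

$$\int_E(\varphi-q)^2\le\varepsilon r,\qquad\Big|\hat\theta(\psi)-\int\psi q\Big|\le\{2(\rho+2\varepsilon)\log n\}^{1/2}\hat\sigma(\psi). \tag{9}$$

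**Step 4** If $s$ is an integer, let $\hat\lambda^{[s]}=\tilde\lambda_s$. Otherwise let $\hat\lambda^{[s]}$ be the piecewise polynomial estimator of order $s$ on $[0,1]$ with $\lceil1/h_s\rceil$ cells. Go down through the integers $m<s$, writing $m^+=\min(m+1,s)$. Put $\hat\lambda^{[m]}=\hat\lambda^{[m^+]}$ if that function passes test $m$, and $\hat\lambda^{[m]}=\tilde\lambda_m$ otherwise. The final estimator is $\hat\lambda^{[1]}$ truncated to $[0,b]$.

## 3 Example

Suppose that patients enter uniformly during the first fraction $\gamma$ of the trial and that nobody is lost to follow-up. Then $1-G(t)=\min\{1,(1-t)/\gamma\}$, and (ii) holds with $g_1=1/\gamma$ once $b\ge1/\gamma$. For $m=1$, the risk described by Theorem 1 is approximately

$$0.204\,Q^{1/3}\Big\{\frac{\gamma\lambda(1)}{1-F(1)}\,\frac{\log n}{n}\Big\}^{2/3}.$$

Here $\rho_1^*=\mu_1^{3/2}/(18\pi)\approx0.01818$ and $s_1\approx1.087$. Table 1 gives the cost of also requiring the rate of order $s$. It does not depend on $\gamma$, $Q$ or $b$.

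Table 1: Asymptotic cost of adaptation at $m=1$.

| $s$ | $\le s_1$ | 1.25 | 1.5 | 2 | 3 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Factor in MISE | 1 | 1.90 | 2.76 | 3.77 | 4.79 | 6.95 |
| Factor in sample size | 1 | 2.62 | 4.58 | 7.33 | 10.47 | 18.33 |

## Conclusion

When the probability of being at risk vanishes linearly, extending the estimate to the last observation introduces a logarithm into the minimax risk over Sobolev balls. The new rate can be attained adaptively over a bounded range of integer orders. Its constant cannot be attained for two of them at once, and $P(m,s)$ gives the exact loss.

These are asymptotic statements about worst-case risk. They do not describe the error at a fixed hazard rate, over a Hölder ball, or in small samples. We have not treated censoring laws that vanish at a different order.

## Appendix

### Proof of Proposition 1

Condition on the $Z_i$. The $\delta_i$ are then independent, with variances $x_i/(1+x_i)^2\ge x_i/4$, where $x_i=1-Z_i$. Put $\Delta=n^{-1/2}\log n$.

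The density of $Z_1$ is at least $e^{-1}$. By Chernoff's bound on a grid, with probability tending to one every subinterval of $[0,1]$ of length $l\ge n^{-2/3}/2$ contains at least $cnl$ observations, and $1-L_n(1-3\Delta)\le4\Delta$. We work on this event.

Let $y_k$ be the distance from the left end of $J_k$ to 1. The observations in the left half of $J_k$ give

$$\mathrm{Var}\big(U_k/|J_k|\ \big|\ Z_1,\dots,Z_n\big)\ge c\,y_k/(n|J_k|).$$

Except for the last interval, $|J_k|/y_k\le\log(y_k/y_{k+1})$, so $\sum|J_k|/y_k\le1+\log n$. By the Cauchy–Schwarz inequality,

$$1=\Big(\sum a_k\Big)^2\le(1+\log n)\sum a_k^2y_k/|J_k|.$$

The numerator of $\hat\lambda(t)$ thus has conditional variance at least $c/(n\log n)$. On $[1-2\Delta,1-\Delta]\subset[0,Z_{(n)}]$ the denominator is at most $4\Delta$. Integrating over this interval gives the bound $c/(n\Delta\log n)$. ∎

### Proof of Lemma 1

(a) We have $\int_{a/2}^aU^2\le2c_1/a$, and some unit interval in $[a/2,a]$ has $\int(U^{(m)})^2=\mathcal O(1/a)$. On that interval the full squared $H^m$ norm of $U$ is $\mathcal O(1/a)$.

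Multiply $U$ by a smooth cut-off that falls from 1 to 0 across this interval. The result $U_1$ satisfies

$$\|U_1^{(m)}\|^2\le Q'+\mathcal O(1/a),\qquad\int yU_1^2\le V,\qquad\|U\|^2\le\|U_1\|^2+\mathcal O(1/a).$$

Now apply (4) to $U_1$.

(b) By homogeneity it suffices to consider $U$ with $\int yU^2=1$ and $\|U^{(m)}\|\le1/\varepsilon$. These functions are bounded in $H^m[0,a]$, so their closure in $L^2$ is compact. For each $U$ in the closure, truncating and normalizing $yU$ gives an admissible $\Psi$ with $\int\Psi U>1/(1+\varepsilon)$. This condition is open in $U$, and a finite subcover gives $\mathcal T$. ∎

### Proof of Lemma 2

Let $\chi(t)$ be the predictable indicator of $|Y(t)/\{nS(t)\}-1|\le n^{-1/7}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup|Y/n-S|\le n^{-1/2}\log n$ outside an event whose probability is smaller than any power of $n$. Since $h\ge n^{-1/3}$, we then have $\chi=1$ on $\{x\ge h/c_0\}$ for large $n$. We may therefore replace $\xi_i$ by the terminal value of the martingale

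$$\xi_i(t)=\int_0^t\psi_i\,dM,\qquad dM=\chi\,(dN-\lambda Y\,dt)/Y.$$

The predictable variation of $M$ has density at most $\{1+o(1)\}v/n$.

A martingale with predictable variation at most $V$ and jumps at most $K$ has its absolute supremum above $y$ with probability at most $2\exp[-y^2/\{2(V+Ky)\}]$ (van de Geer, 1995, Lemma 2.1). Consequently, if the variation is at most $\{1+o(1)\}V$ and the jumps are $\mathcal O(n^{-1/6}V^{1/2})$, then

$$\mathbb P\big\{\sup|\cdot|>(2zV\log n)^{1/2}\big\}\le n^{-z+o(1)}. \tag{10}$$

On the support of $\psi_i$ we have $\sigma_i^2\asymp\bar\sigma_i^2\asymp1/(nx)$. Hence

$$\chi|\psi_i|/Y=\mathcal O\{\sigma_i(nh^2)^{-1/2}\}=\mathcal O(n^{-1/6}\sigma_i). \tag{11}$$

This proves (a). Taking $z=9/2$ and $V=\max\bar\sigma_i^2\sum c_i^2$ proves (d).

There are $\int\sum\psi_i^2=\mathcal O(1/h)$ indices. A union bound therefore gives $\sup_t|\xi_i(t)|\le3\sigma_i(\log n)^{1/2}$ for all $i$, with the required probability.

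For (c), integration by parts gives

$$\sum c_i(\xi_i^2-\hat\sigma_i^2)=2\int\sum_ic_i\,\xi_i(t-)\psi_i\,dM.$$

Truncate each $\xi_i(t-)$ at $\pm3\sigma_i(\log n)^{1/2}$, which changes nothing on the event just described. At most $J$ terms are non-zero at any time. So (10) applies to the integral with $V=9J\log n\sum\bar\sigma_i^4$, the jump condition following from (11). Taking $z=9/2$ proves (c).

Next, $\hat\sigma_i^2=\int\psi_i^2\lambda/Y\,dt+\int(\psi_i^2/Y)\,dM$. The first term is $\{1+o(1)\}\sigma_i^2$. By (10), (11) and a union bound, the second is $\mathcal O\{n^{-1/6}(\log n)^{1/2}\sigma_i^2\}$ for all $i$.

Finally, $\sum\psi_i^2=\mathcal O(1/h)$ gives $\sum\sigma_i^2=\mathcal O\{\log n/(nh)\}$ and $\sum\bar\sigma_i^4=\mathcal O\{(nh)^{-2}\}$. Together with (c) and (2), these complete the proof of (b). ∎

### Proof of Theorem 1

The upper bound follows from Theorem 3 with $s=m$, which is proved below. We start with calculations that are used in both proofs. Write $h=h_m$ and $r=r_m$.

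For the cells of Step 1, with $a,R\ge1$, let $\bar\sigma_k^2=\sup_{I_k}v/n$. By (1), $d\sum_k\sup_{I_k}v\sim\kappa\log(1/h)$. Using (2) and $v\asymp1/x$, we obtain

$$\sum_k\bar\sigma_k^2\sim\frac{\kappa r}{(2m+1)R},\qquad\max_k\bar\sigma_k^2\le\frac{cr}{a\log n},\qquad\sum_k\bar\sigma_k^4\le\frac{cr^2}{a\log^2n}, \tag{12}$$

where $c$ depends only on $b$. The same relations hold with infima over the cells.

Let $p=\lceil uR\rceil$ and $w_j=w_j(p)$. As $R\to\infty$, (7) gives

$$\frac{\nu_p}{R^{2m}}\to(\pi u)^{2m},\qquad\frac1R\sum_jw_j\to\frac{um}{m+1},\qquad\frac1R\sum_jw_j^2\to\frac{2um^2}{(m+1)(2m+1)}, \tag{13}$$

uniformly for $u$ in compact subsets of $(0,\infty)$. Define $u_*$ by the first equation below; the second follows from it:

$$\pi^{2m}u_*^{2m+1}=\frac{Q(m+1)(2m+1)^2}{m\kappa},\qquad\frac{\kappa u_*m}{(m+1)(2m+1)}=A_mQ^{1-\beta}\kappa^\beta. \tag{14}$$

For the lower bound, evaluate $v$ and $\kappa$ at $\lambda_0\equiv1$. Take $a=1$, $u<u_*$ and $R$ large. Use the eigenfunctions on $H_0^m[0,1]$, whose extensions by zero belong to $H^m$ and whose eigenvalues are all positive. Put $\sigma_k^2=\inf_{I_k}v/n$ and

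$$\lambda_\theta=1+\sum_k\sum_{j:\,w_j>0}\theta_{kj}e_{kj},\qquad\theta_{kj}=\sigma_k\Big(\frac{w_j}{1-w_j}\Big)^{1/2}\zeta_{kj}.$$

Here the $\zeta_{kj}$ are independent, with a smooth compactly supported density that has second moment 1 and Fisher information at most $1+\varepsilon$. A smoothly truncated and rescaled normal density will do.

Uniformly on the support of this prior, $\sup|\lambda_\theta-1|=\mathcal O\{(nh^2)^{-1/2}\}\to0$. Hence (i) holds for large $n$, and $v$ and $\kappa$ change only by factors $1+o(1)$.

We have $|\lambda_\theta|_m^2=d^{-2m}\sum\nu_j\theta_{kj}^2$. By (12) its variance tends to zero and its mean tends to

$$\frac{\kappa\,\nu_p}{(2m+1)R^{2m+1}}\sum_jw_j(1-w_j).$$

By (13) and (14) this is close to $Q(u/u_*)^{2m+1}<Q$ when $R$ is large. So $\lambda_\theta\in\mathcal W(m,Q)$ with prior probability tending to one.

The likelihood of one observation is proportional to $\lambda_\theta(Z)^\delta\exp(-\int_0^Z\lambda_\theta)$. The Fisher information of the sample for $\theta_{kj}$ is therefore

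$$n\int e_{kj}^2S_\theta/\lambda_\theta\le\{1+o(1)\}\sigma_k^{-2}.$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the mean Fisher information and the information of the prior. Applied to one coordinate at a time, it gives, for any estimator $T_{kj}$ and large $n$,

$$\mathbb E(T_{kj}-\theta_{kj})^2\ge(1+\varepsilon)^{-1}\sigma_k^2w_j.$$

Given $\hat\lambda$, let $T_{kj}$ be $\int(\hat\lambda-1)e_{kj}$, truncated to the range of $\theta_{kj}$. Then $\sum(T_{kj}-\theta_{kj})^2$ is at most $\|\hat\lambda-\lambda_\theta\|^2$, and it is always $\mathcal O(r)$. Values of $\theta$ outside the class thus contribute $o(r)$ to its expectation. It follows that

$$\liminf_n\inf_{\hat\lambda}\mathcal R_n\ge\frac{\kappa\sum_jw_j}{(1+\varepsilon)(2m+1)R\,Q^{1-\beta}\kappa^\beta}.$$

Let $R\to\infty$, $u\uparrow u_*$ and $\varepsilon\downarrow0$. By (13) and (14) the right side tends to $A_m$. ∎

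### Proof of Theorem 2

Write $\rho=\rho(m,s)$, $\kappa=\kappa(\lambda_0)$, $h=h_m$ and $r=r_m$. In view of (5) and the lower bound just proved, it suffices to obtain the bound $B_m(2\rho)^\beta$.

Fix $0<\rho'<\rho''<\rho$. Take a compactly supported near-extremal function for (4). After multiplication by a constant and a dilation, it satisfies

$$\|U^{(m)}\|^2=Q,\qquad\int yU^2=2\rho'\kappa,\qquad\|U\|^2\ge(1-\varepsilon)B_mQ^{1-\beta}(2\rho'\kappa)^\beta.$$

Put $\lambda_1(x)=\lambda_0+h^{m-1/2}U(x/h)$. For large $n$ this belongs to $\mathcal W(m,Q)$. Moreover $\kappa(\lambda_1)\to\kappa$ and $\|\lambda_1-\lambda_0\|^2=r\|U\|^2$.

The log likelihood ratio $\ell_n$ of $\lambda_1$ to $\lambda_0$ is the sum of the i.i.d. terms

$$\delta_i\log\frac{\lambda_1(Z_i)}{\lambda_0}-\int_0^{Z_i}(\lambda_1-\lambda_0)\,dt.$$

Under $\lambda_1$, by (1),

$$\mathbb E_1\ell_n=n\int\Big(\lambda_1\log\frac{\lambda_1}{\lambda_0}-\lambda_1+\lambda_0\Big)S_1\sim\frac n{2\kappa}\int x(\lambda_1-\lambda_0)^2dx=\rho'\log n.$$

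A subject reaches the support of $\lambda_1-\lambda_0$ with probability $\mathcal O(h)$, and is observed to fail there with probability $\mathcal O(h^2)$. Hence $\mathrm{Var}_1\ell_n=\mathcal O(nh^{2m+1})=\mathcal O(\log n)$, and $\mathbb P_1(\ell_n>\rho''\log n)\to0$.

Let $D=\{\|\hat\lambda_n-\lambda_0\|^2>r/\log n\}$. The hypothesis and Markov's inequality give $\mathbb P_0(D)\le n^{-\rho+o(1)}$. Therefore

$$\mathbb P_1(D)\le n^{\rho''}\mathbb P_0(D)+o(1)\to0.$$

Outside $D$ we have $\|\hat\lambda_n-\lambda_1\|^2\ge\{1-o(1)\}r\|U\|^2$. Letting $\rho'\uparrow\rho$ and $\varepsilon\downarrow0$ completes the proof. ∎

### Proof of Theorem 3

By a *level* we mean $s$ or a positive integer below it. By the interpolation inequality for Sobolev norms, there is a $\bar Q=\bar Q(s,b)$ such that $\mathcal W(\alpha,b)\subset\mathcal W(\alpha',\bar Q)$ for all levels $\alpha'\le\alpha$.

Take $\varepsilon<1$. We write $\omega(\varepsilon)$ for quantities that depend only on $\varepsilon$, $s$ and $b$ and tend to zero with $\varepsilon$. It suffices to prove the theorem with $\omega(\varepsilon)$ in place of $\varepsilon$.

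Lemma 2 applies to each family of functions used in the construction, after normalization in the case of $\mathcal T$. Let $\Omega$ be the event on which its parts (b)–(d) hold for these families and for the boundedly many non-random coefficient vectors used below. Then $\mathbb P(\Omega^c)=\mathcal O(n^{-2})$. The final estimator is bounded, so $\Omega^c$ can be ignored. All estimates below are uniform in $\lambda$ over the class concerned.

*The loss of $\tilde\lambda_m$.* Let $\lambda\in\mathcal W(m,\bar Q)$, and put $\theta_{kj}=\int\lambda e_{kj}$ and $\xi_{kj}=\hat\theta_{kj}-\theta_{kj}$. Since $(1-w_j)^2\le\nu_j/\nu_p$,

$$\sum_{k,\,j\ge1}(1-w_j)^2\theta_{kj}^2\le d^{2m}|\lambda|_m^2/\nu_p\le rR^{2m}|\lambda|_m^2/\nu_p. \tag{15}$$

Let $\mathcal L(p)$ be the loss on the main zone when the weights $w_j(p)$ are used. Expanding squares, with indices suppressed and $j\le J$ in all random sums, gives

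$$\mathcal L(p)=\sum_{k,\,j\ge1}(1-w)^2\theta^2+\sum w^2\hat\sigma^2+\Big[\sum w^2(\xi^2-\hat\sigma^2)-2\sum w(1-w)\theta\xi\Big],$$

$$\mathcal L(p)=\Gamma(p)+\sum_{k,\,j>J}\theta^2-\sum\xi^2+\Big[2\sum w(\xi^2-\hat\sigma^2)-2\sum(1-w)\theta\xi\Big].$$

By Lemma 2(c) and (d), (12) and (15), both brackets are at most $c'ra^{-1/2}$ in absolute value on $\Omega$. The constant $c'$ may depend on $R$ and $J$, but not on $a$. The second identity shows that $\mathcal L(\hat p)\le\min_p\mathcal L(p)+2c'ra^{-1/2}$. The first then yields

$$\frac{\mathcal L(\hat p)}r\le\min_{m<p\le J}\Big\{\frac{R^{2m}|\lambda|_m^2}{\nu_p}+\frac{\kappa\sum_jw_j(p)^2}{(2m+1)R}\Big\}+3c'a^{-1/2}+o(1). \tag{16}$$

Suppose that $|\lambda|_m^2\le Q$ and take $p=\lceil u_*R\rceil$. By (13) and (14), the expression in braces is at most $A_mQ^{1-\beta}\kappa^\beta+\varepsilon$ for large $R$. This holds uniformly, since $Q$ and $\kappa$ range over compact sets. Fix such an $R$.

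Next choose $J$ larger than all these values of $p$, and such that $R^{2m}\bar Q/\nu_{J+1}\le\varepsilon$. Then choose $a$ so that $3c'a^{-1/2}\le\varepsilon$. Two further lower bounds on $a$ are imposed below.

Finally, choose the cells in $E$ so small that the squared bias there is at most $\varepsilon r$, using (6). Only boundedly many coefficients are estimated on $E$, and each has $\sigma_i^2=\mathcal O(r/\log n)$. Their total squared error is $\mathcal O(r)$ on $\Omega$. By Lemma 2(a) with small $z$, it is $o(r)$ in probability.

We conclude that $\|\tilde\lambda_m-\lambda\|^2=\mathcal O(r)$ on $\Omega$. If $\lambda\in\mathcal W(m,Q)$, then with probability tending to one

$$\|\tilde\lambda_m-\lambda\|^2\le\{A_mQ^{1-\beta}\kappa^\beta+\omega(\varepsilon)\}r. \tag{17}$$

*The loss of an accepted candidate.* Let $m<s$, $\lambda\in\mathcal W(m,\bar Q)$ and $\varphi=\hat\lambda^{[m^+]}$. This candidate is one of boundedly many linear estimators from higher levels. By Lemma 2(b), on $\Omega$ it is within $\mathcal O(r_{m^+}^{1/2})=o(r^{1/2})$ in norm of one of boundedly many non-random functions.

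On the main zone put $\lambda^\circ=\sum_{j\le J}\theta_{kj}e_{kj}$, $\xi=\sum_{j\le J}\xi_{kj}e_{kj}$ and $D^2=\int_{E^c}(\lambda^\circ-\varphi)^2$. The choice of $J$ gives $\int_{E^c}(\lambda-\lambda^\circ)^2\le\varepsilon r$. The statistic in (8) is

$$T=D^2+2\int_{E^c}(\lambda^\circ-\varphi)\xi+\sum(\xi_{kj}^2-\hat\sigma_{kj}^2).$$

Apply Lemma 2(d) with $\varphi$ replaced by each of the non-random functions, and use $\|\xi\|^2=\mathcal O(r)$ for the remainder. By (12), the integral is at most $c(r/a)^{1/2}D+o(r)$ in absolute value. By Lemma 2(c), the last sum is at most $cJra^{-1/2}$ in absolute value. Hence, if $a$ is large enough, on $\Omega$

$$\tfrac12D^2-\varepsilon r\le T\le\tfrac32D^2+\varepsilon r. \tag{18}$$

So (8) implies $D^2\le8\varepsilon r$, and therefore $\int_{E^c}(\varphi-\lambda)^2\le18\varepsilon r$.

On the end zone put $U(y)=h^{1/2-m}(\lambda-q)(hy)$ for $0\le y\le a$. Then $\|U^{(m)}\|^2\le|\lambda|_m^2$ and $\int_E(\lambda-q)^2=r\|U\|^2$. For the test functions in (9),

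$$\int\psi(\lambda-q)=r^{1/2}\int\Psi U,\qquad\sigma^2(\psi)\sim\frac{\kappa r}{\log n}. \tag{19}$$

Let $\zeta=\max_\psi|\xi(\psi)|/\{\sigma(\psi)(\log n)^{1/2}\}$. By Lemma 2, $\zeta\le3$ on $\Omega$ and $\zeta\to0$ in probability. If (9) holds, Lemma 1(b) and (19) give

$$\Big(\int yU^2\Big)^{1/2}\le(1+\varepsilon)\kappa^{1/2}\big[\{2(\rho+2\varepsilon)\}^{1/2}+\zeta\big]+\varepsilon\bar Q^{1/2}+o(1).$$

On $\Omega$ the right side is bounded in terms of $s$ and $b$ alone. We can therefore take $a$ large enough for Lemma 1(a) to apply.

Combining the two zones, an accepted candidate has loss $\mathcal O(r)$ on $\Omega$. If $\lambda\in\mathcal W(m,Q)$, then outside an event of probability tending to zero, acceptance implies

$$\|\varphi-\lambda\|^2\le\{B_m(2\rho)^\beta Q^{1-\beta}\kappa^\beta+\omega(\varepsilon)\}r. \tag{20}$$

For non-integer $s$, (6) and Lemma 2(b) bound the loss of the starting estimator. Thus at every level $\alpha$,

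$$\|\hat\lambda^{[\alpha]}-\lambda\|^2=\mathcal O(r_\alpha)\quad\text{on }\Omega,\qquad\lambda\in\mathcal W(\alpha,\bar Q). \tag{21}$$

For integer $m\le s$ and $\lambda\in\mathcal W(m,Q)$, relations (5), (17), (20) and (21) give

$$\mathbb E\,\|\hat\lambda^{[m]}-\lambda\|^2\mathbf I_\Omega\le\{A_mP(m,s)Q^{1-\beta}\kappa^\beta+\omega(\varepsilon)+o(1)\}r_m. \tag{22}$$

*False rejections.* Let $\lambda\in\mathcal W(\alpha,b)$ for some level $\alpha$, and let $m<\alpha$ be an integer. By (21), the candidate examined by test $m$ satisfies $\|\varphi-\lambda\|^2=o(r_m)$ on $\Omega$. Then $D^2\le\{\varepsilon+o(1)\}r_m$, and (18) shows that (8) holds for large $n$.

The class $\mathcal W(\alpha,b)$ is relatively compact in $H^m$, so $\int_E(\lambda^{(m)})^2\to0$ uniformly. By Poincaré's inequality, $\lambda$ is within $o(r_m^{1/2})$ in $L^2(E)$ of a polynomial of degree less than $m$. Both $\int_E(\varphi-q)^2$ and $\int_E(\lambda-q)^2$ are therefore $o(r_m)$.

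By (19), on $\Omega$ the test can then fail only if

$$|\xi(\psi)|>[2\{\rho(m,s)+\varepsilon\}\log n]^{1/2}\sigma(\psi)$$

for one of the finitely many test functions. By Lemma 2(a), this has probability at most $n^{-\rho(m,s)-\varepsilon+o(1)}$.

The output $\hat\lambda^{[1]}$ equals either $\hat\lambda^{[\alpha]}$ or $\tilde\lambda_m$ for some $m<\alpha$ whose test failed. On $\Omega$ the second possibility contributes at most

$$\sum_{m<\alpha}\mathcal O(r_m)\,n^{-\rho(m,s)-\varepsilon+o(1)}=o(r_s)$$

to the risk. Together with (21) and (22), this proves the theorem. ∎

### Proof of Corollary 1

Since $\rho_m^*>0$, the first assertion amounts to $\rho_m^*<2/\{(2m+1)(2m+3)\}$.

Let $\phi_k(y)=L_k(y)e^{-y/2}$ be the orthonormal Laguerre functions. Take $U=\sum_{k=0}^mc_k\phi_k$ with $c_k=m+1-k$. The three-term recurrence gives $\int yU^2=\sum_{k=0}^m(k+1)(c_k-c_{k+1})^2$, so

$$\frac{\int yU^2}{\|U\|^2}=\frac{(m+1)(m+2)/2}{(m+1)(m+2)(2m+3)/6}=\frac3{2m+3}.$$

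On the span of $\phi_0,\dots,\phi_m$, differentiation acts as $-\frac12(1+B)(1-B)^{-1}$, where $B\phi_k=\phi_{k-1}$ and $B\phi_0=0$. Write $\{(1+z)/(1-z)\}^m=\sum a_kz^k$, where $a_k\ge0$. Since $\|B\|\le1$ and $B^{m+1}=0$,

$$\frac{\|U^{(m)}\|}{\|U\|}\le2^{-m}\sum_{k\le m}a_k\le\sum_{k\ge0}a_k2^{-k}=3^m.$$

Substituting in (4) gives $\mu_m^{1/\beta}\le9(2m+1)^{1+1/(2m)}/\{2m(2m+3)\}$. Hence

$$\rho_m^*\le\frac{9m(2m+1)^{1/(2m)}}{4\pi(m+1)}\cdot\frac2{(2m+1)(2m+3)}.$$

The first factor is less than one for $m=1,2$ by direct calculation. For $m\ge3$ it is less than one because $(2m+1)^{1/(2m)}\le7^{1/6}<4\pi/9$.

If $s>s_m$, then $P(m,s)>1$, and Theorem 2 excludes efficiency. This also proves the last assertion, since an estimator that is efficient for an integer order $s\ge m+1$ has MISE $\mathcal O(r_s)$ at $\lambda\equiv1$.

If $m<s\le s_m$, then $P(m,s)=1$ and $s$ is not an integer. The starting estimator in Step 4 does not depend on $\varepsilon$, and false rejections contribute $o(r_s)$. The asymptotic bound on $\mathcal W(s,b)$ is therefore the same for every $\varepsilon$. Letting $\varepsilon$ tend to zero slowly enough with $n$ gives the required estimator. ∎

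## References

Antoniadis, A., Grégoire, G. and Nason, G. (1999) Density and hazard rate estimation for right-censored data by using wavelet methods. *J. R. Statist. Soc.* B, **61**, 63–84.

Antoniadis, A., Pensky, M. and Sapatinas, T. (2014) Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM Probab. Statist.*, **18**, 1–41.

Brown, L.D. and Low, M.G. (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, **24**, 2524–2535.

Brunel, E. and Comte, F. (2021) Hazard regression with noncompactly supported bases. *Can. J. Statist.*, **49**, 1273–1297.

Dupont, T. and Scott, R. (1980) Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, **34**, 441–463.

Efromovich, S. (2016) Minimax theory of nonparametric hazard rate estimation: efficiency and adaptation. *Ann. Inst. Statist. Math.*, **68**, 25–75.

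Efromovich, S. and Chu, J. (2018) Hazard rate estimation for left truncated and right censored data. *Ann. Inst. Statist. Math.*, **70**, 889–917.

Efromovich, S. and Pinsker, M.S. (1984) A learning algorithm for nonparametric filtering. *Automat. Remote Control*, **45**, 1434–1440.

Gaïffas, S. (2005) Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.*, **14**, 1–27.

Gill, R.D. and Levit, B.Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Giné, E. and Guillou, A. (2001) On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.*, **37**, 503–522.

Golubev, G.K. and Nussbaum, M. (1990) A risk bound in Sobolev class regression. *Ann. Statist.*, **18**, 758–778.

Lepski, O.V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theor. Prob. Appl.*, **35**, 454–466.

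Lepski, O.V. (1992) On problems of adaptive estimation in white Gaussian noise. *Adv. Soviet Math.*, **12**, 87–106.

Lepski, O.V. and Spokoiny, V.G. (1997) Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.*, **25**, 2512–2546.

Nussbaum, M. (1985) Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.*, **13**, 984–997.

Pinsker, M.S. (1980) Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, **16**, 120–133.

Reynaud-Bouret, P. (2006) Penalized projection estimators of the Aalen multiplicative intensity. *Bernoulli*, **12**, 633–661.

Tsybakov, A.B. (1998) Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.*, **26**, 2420–2469.

Tsybakov, A.B. (2000) On the best rate of adaptive estimation in some inverse problems. *C. R. Acad. Sci. Paris* I, **330**, 835–840.

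van de Geer, S. (1995) Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.*, **23**, 1779–1801.
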